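# The Onion-Skin Structure of Sequential Batch Tests

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two simple hypotheses are tested by sampling in batches, and a batch of size $u$ costs $p+cu$. The onion-skins conjecture asserts that the optimal size of the next batch first increases and then decreases as a function of the likelihood ratio. It is known to be false in full generality.

We prove the conjecture for the drift of a Wiener process, with arbitrary prior, losses and costs. We deduce that the tests of this form are a complete class with respect to both error probabilities and both expected costs. For i.i.d. observations and integer batch sizes, we prove that the conjecture holds exactly in every smooth exponential family, provided the hypotheses are close and the cost of an observation is correspondingly small.

## Introduction

Suppose that observations are bought in batches in order to decide between hypotheses $H_1$ and $H_2$. A batch of size $u$ costs $p+cu$, where $p>0$ is a set-up cost. After each batch the statistician either stops or chooses the size of the next one. As in one-at-a-time sampling (Sobel [15], Brown, Cohen and Strawderman [2]), a Bayes procedure continues as long as the likelihood ratio stays in an interval; see Ehrenfeld [5], Cressie and Morgan [3] and Schmitz [14]. Our subject is the batch size inside this interval.

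One expects the sets on which the size is at least $u$ to be nested intervals, like the skins of an onion. Following Greenshtein [7], we call such a procedure monotone. Greenshtein used total positivity to prove monotonicity for one-sided hypotheses when the available sizes are 1 and 2. For more sizes he showed that a larger size beats a given smaller one on an interval. He pointed out that this does not exclude a succession of optimal sizes such as $3,1,2$, and he obtained monotonicity in two normal examples by symmetry. Rieder and Wentges [13] showed that the onion-skins conjecture is false in general.

Among later works, Keppo, Moscarini and Smith [10] analyse the purchase of a single Wiener batch. Dyrssen and Ekström [4] characterize the value of the sequential Wiener problem with costly observations as a fixed point. Bartroff [1] finds asymptotically optimal stage sizes, and Novikov [12] computes optimal plans numerically. We know of no proof of monotonicity for the sequential problem with many batch sizes and no symmetry, even for normal data.

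We prove three results.

* For the Wiener process every Bayes procedure is monotone, and strictly so (Theorem 1).
* Any batch test of the Wiener drift can be replaced by a monotone one without increasing either error probability or either expected cost (Theorem 2).
* With integer batch sizes, every Bayes test of two sufficiently close hypotheses in a smooth exponential family is monotone, when the costs are on the natural scale (Theorem 3). The conclusion is exact, and the random walk need not be totally positive.

The hypotheses are simple and the number of batches is unlimited throughout. We make no claim for composite hypotheses or for lattice observations.

Our first step is Greenshtein's comparison of two sizes, adapted to a continuum of sizes. The new step relates different pairs of sizes: if enlarging a batch by $\delta$ is useful at some state, then enlarging it by any smaller amount is also useful at some state. We prove this, for the relevant range of $\delta$, by a winding argument. The argument is modelled on Hopf's use of secants in the theorem of turning tangents [8]. The idea of following a solution of a parabolic equation through its value and slope at a point comes from Fiedler and Mallet-Paret [6].

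## Section 1: Preliminaries

Let $S_t=\theta t+W_t$, where $W$ is a standard Wiener process, and consider $H_1:\theta=-1$ against $H_2:\theta=1$. Any two drifts can be reduced to this case by subtracting their average and rescaling.

Fix $p,c>0$ and $M\in(0,\infty]$. The actions are the real batch sizes $0<u\le M$ and the terminal decisions $d_1,d_2$, where $d_i$ accepts $H_i$. The terminal decisions are isolated points of the action space. A batch of size $u$ advances time by $u$ and reveals the new value of $S$. Let $x_n$ be the value after $n$ batches, with $x_0=0$.

A procedure $D$ chooses the action $a_n$ according to a distribution depending measurably on the past. Let $N$ be the number of batches it takes. Denote by $\alpha_i(D)$ its error probability and by $K_i(D)$ its expected sampling cost under $H_i$. We consider only procedures with $K_1,K_2<\infty$.

Given weights $\ell_1,\ell_2>0$ and $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2=1$, a *Bayes procedure* is one that minimizes
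$$R(D)=\ell_1\alpha_1+\ell_2\alpha_2+\lambda_1K_1+\lambda_2K_2 .$$
A prior $(\lambda_1,\lambda_2)$ with losses $L_1,L_2$ corresponds to $\ell_i=\lambda_iL_i$. The cases $\lambda_i=0$ are needed for Theorem 2.

Put
$$h(x)=\lambda_1e^{-x}+\lambda_2e^x,\qquad \pi(x)=\frac{\lambda_2e^x}{h(x)},\qquad \rho_1(x)=\frac{\ell_2e^x}{h(x)},\qquad \rho_2(x)=\frac{\ell_1e^{-x}}{h(x)} .$$
Let $\mathbb P$ be the mixture of the two hypotheses with weights $\lambda_1,\lambda_2$. On histories of length $n$ the hypotheses have densities $e^{\mp x_n}/h(x_n)$ with respect to $\mathbb P$. Hence $R(D)$ is the $\mathbb P$-expectation of the sampling cost plus $\rho_i(x_N)$, where $d_i$ is the decision taken. Under $\mathbb P$ a batch of size $u$ has the transition operator
$$
\begin{aligned}
P_uf(x)&=\frac{e^{-u/2}}{h(x)}\,E\,(hf)(x+W_u)\\
&=(1-\pi(x))\,Ef(x-u+W_u)+\pi(x)\,Ef(x+u+W_u).
\end{aligned}\tag{1.1}
$$
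These operators form a Markov semigroup with generator $\frac12\partial_x^2+(h'/h)\partial_x$. Also
$$\frac{P_uf}{\rho_1}(x)=E\,\frac f{\rho_1}(x+u+W_u),\qquad \frac{P_uf}{\rho_2}(x)=E\,\frac f{\rho_2}(x-u+W_u).\tag{1.2}$$

Start from $V_0=\min(\rho_1,\rho_2)$ and let $V_{n+1}=\min\{V_0,\inf_u(p+cu+P_uV_n)\}$. This sequence decreases to a function $V\ge 0$ with
$$V=\min\Big\{\rho_1,\ \rho_2,\ p+\inf_{0<u\le M}F_u\Big\},\qquad\text{where } F_u=cu+P_uV .\tag{1.3}$$
We use the notation $F_u$ for all $u\ge 0$. The function $1/\rho_1$ is nonincreasing and $1/\rho_2$ is nondecreasing. So by (1.2) and induction,
$$V/\rho_1\text{ is nonincreasing},\qquad V/\rho_2\text{ is nondecreasing}.\tag{1.4}$$

In Sections 1 and 2 we use only that $V$ is a nonnegative function satisfying (1.3) and (1.4). These properties give $0<V\le\min(\rho_1,\rho_2)\le\max(\ell_1,\ell_2)$, and show that $hV$ is bounded. Since $|(\log\rho_i)'|\le2$, they also show that $\log V$ is Lipschitz with constant 2, so $V$ is Lipschitz. Finally, $V$ has limits at $\pm\infty$: it tends to zero if both $\lambda_i$ are positive, and otherwise it is monotone by (1.4).

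Define the regrets
$$e(x,d_i)=\rho_i(x)-V(x),\qquad e(x,u)=p+F_u(x)-V(x).$$
They are nonnegative, and a telescoping sum gives
$$R(D)=V(0)+\mathbb E\sum_{n=0}^N e(x_n,a_n).\tag{1.5}$$
Call an action *optimal at $x$* if its regret is zero. Let $\mathcal U(x)$ be the set of these actions, and let $\Gamma$ be the set of pairs $(x,u)$ such that $u$ is a batch size in $\mathcal U(x)$.

**Proposition 1.1:**

(i) Each $\mathcal U(x)$ is nonempty, and $\Gamma$ is a compact subset of $\mathbb R\times(0,\infty)$. If $y_j\to y$ and $e(y_j,a_j)\to0$, then $(a_j)$ is relatively compact and its limit points lie in $\mathcal U(y)$.

(ii) There are $A\le B$ such that $d_1$ is optimal only at points $x\le A$, $d_2$ only at points $x\ge B$, and batches only at points of $[A,B]$.

(iii) Bayes procedures exist. They are exactly the procedures with $a_n\in\mathcal U(x_n)$ for all $n\le N$, almost surely.

**Proof:** (i) The regret is continuous. Uniformly in $x$, $e(x,u)$ tends to $p$ as $u\to0$ and to infinity as $u\to\infty$. Moreover $P_uV(x)-V(x)\to0$ as $|x|\to\infty$, uniformly for bounded $u$. The assertions follow.

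(ii) The function $V/\rho_1$ is positive and nonincreasing, and tends to zero at $+\infty$. By (1.2), $(p+F_u)/\rho_1$ is therefore strictly decreasing for $u>0$. So if $(x,u)\in\Gamma$, then $d_1$ is not optimal to the right of $x$. Likewise $d_2$ is not optimal to the left of $x$. Take for $A$ and $B$ the least and greatest such $x$. If $\Gamma$ is empty, take $A=B$ to be the point where $\rho_1=\rho_2$.

(iii) By (i), optimal actions can be selected measurably. Under either hypothesis, an optimal batch leaves $[A,B]$ with probability bounded away from zero. Hence a procedure using only optimal actions has finite expected costs. Now apply (1.5). □

### Total Positivity

We need one form of the variation diminishing property of the normal kernel (see Karlin [9]). We include the short proof.

**Definition 1.1:** A function $\varphi$ has *type $(+,-,+)$* if there are no $y_1<y_2<y_3$ with $\varphi(y_1)<0$, $\varphi(y_2)>0$ and $\varphi(y_3)<0$.

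This property is preserved by pointwise limits.

**Definition 1.2:** A $C^2$ function $G$ on an interval is a *well* if $G''(x)>0$ at every point where $G(x)\ge0$ and $G'(x)=0$.

If $G$ is a well, then so is $G-d$ for every constant $d\ge0$.

**Proposition 1.2:** Let $G$ be a well. Suppose that $G(x)\ge0$ and that $G(y)\le G(x)$ for some $y\ne x$. Then $(x-y)G'(x)>0$. Consequently:

(i) if $G(x)\ge0$ and $G'(x)=0$, then $x$ is the unique global minimizer of $G$;

(ii) $\{G\le0\}$ is an interval, possibly empty, and $G<0$ in its interior.

**Proof:** Say $y<x$, and suppose $G'(x)\le0$. Then $G>G(x)$ immediately to the left of $x$. So $G$ has a positive maximum inside $(y,x)$, which a well cannot have. The case $y>x$ is symmetric, and (i) and (ii) follow at once. □

**Proposition 1.3:** Let $\varphi$ be bounded, continuous and nonconstant. Suppose that $\varphi-d$ has type $(+,-,+)$ for every $d\ge0$. Then $P_t\varphi$ is a well for every $t>0$.

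**Proof:** Let $G=P_t\varphi$, and suppose that $G(x)=d\ge0$ and $G'(x)=0$. Put
$$g(y)=h(y)(\varphi(y)-d)\,e^{-(y-x)^2/2t}.$$
The function $h(G-d)$ has a double zero at $x$. By (1.1) this means $\int g=\int yg=0$, and $G''(x)$ is then a positive multiple of $\int y^2g$.

Since $g\not\equiv0$, it takes both signs. Let $a$ and $b$ be the infimum and supremum of $\{g<0\}$. Then $g\le0$ on $(a,b)$ and $g\ge0$ elsewhere, and at least one of $a,b$ is finite. If only one were finite, say $b$, then $(y-b)g(y)$ would be nonnegative with integral zero, which is impossible. So both are finite, and
$$\int y^2g=\int(y-a)(y-b)g(y)\,dy>0.\qquad\square$$

## Section 2: Main Theorem

**Definition 2.1:** A family of nonempty sets of actions $\mathcal U(x)$, $x\in\mathbb R$, is *monotone* if the following two conditions hold.

(a) There are $A\le B$ such that $d_1\in\mathcal U(x)$ only for $x\le A$, $d_2\in\mathcal U(x)$ only for $x\ge B$, and $\mathcal U(x)$ contains batch sizes only for $x\in[A,B]$.

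(b) If $y_1<y_2<y_3$ and $u_i\in\mathcal U(y_i)$ are batch sizes, then $u_2\ge\min(u_1,u_3)$.

The family is *strictly monotone* if the inequality in (b) is strict whenever $u_2<M$. A procedure is (strictly) monotone if, for one such family, $a_n\in\mathcal U(x_n)$ almost surely at every stage.

For integer sizes this is the nested interval structure of [7, Definition 4.1].

**Theorem 1:** For all weights, all $p,c>0$ and every $M\le\infty$, the family of optimal actions is strictly monotone. Hence every Bayes procedure is strictly monotone.

More explicitly, if $\Gamma\neq\emptyset$ there are $A\le A'\le B'\le B$ such that every choice of optimal batch sizes is strictly increasing on $[A,A')$, equal to $M$ on $(A',B')$, and strictly decreasing on $(B',B]$. If $M=\infty$, then $A'=B'$. The optimal action is unique outside a countable set of states.

The proof requires some notation and five lemmas. Let $w_u=\partial F_u/\partial u$ be the marginal risk of enlarging a batch. For $r>0$ and $\delta\ge0$ put
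$$\Delta(r,\delta,x)=\int_0^1w_{r+t\delta}(x)\,dt .\tag{2.1}$$
Thus $\Delta=(F_{r+\delta}-F_r)/\delta$ for $\delta>0$, and $\Delta=w_r$ for $\delta=0$. The function $\Delta$ is smooth, and subscripts on it denote partial derivatives. The semigroup property gives
$$\Delta(r+t,\delta,\cdot)=P_t\Delta(r,\delta,\cdot),\qquad \Delta_r=\tfrac12\Delta_{xx}+\frac{h'}h\Delta_x .\tag{2.2}$$
If $Z$ is standard normal, then
$$\frac{\partial}{\partial u}EV(x\pm u+W_u)=E\Big[V(x\pm u+\sqrt u\,Z)\Big(\frac{Z^2-1}{2u}\pm\frac Z{\sqrt u}\Big)\Big].$$
The last factor has mean zero, and $V$ is bounded with limits at $\pm\infty$. Therefore
$$
\begin{aligned}
&\Delta\to c\quad\text{as }|x|\to\infty,\text{ locally uniformly in }(r,\delta),\\
&\Delta\to c\quad\text{as }r\to\infty,\text{ uniformly in }(\delta,x).
\end{aligned}\tag{2.3}
$$
Finally,
$$F_\delta<p+F_u\qquad\text{for }0<\delta\le u\le M.\tag{2.4}$$
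This is clear for $\delta=u$. For $\delta<u$ the difference of the two sides is $P_\delta\, e(\cdot,u-\delta)$, and this regret is nonnegative, continuous and not identically zero.

The first lemma adapts the induction in [7, Theorem 2].

**Lemma 1:** For every $\delta>0$ and $d\ge0$, the set $J(\delta,d)=\{F_\delta-V\le d\}$ is an interval, possibly empty.

**Proof:** Fix $\delta_0$ and consider $\delta\le\delta_0$. If $d\ge c\delta_0+\sup V$, the set is the whole line. It therefore suffices to prove the assertion for $d$, assuming it for all $\delta\le\delta_0$ and all levels at least $d+p$.

By (1.3), $J(\delta,d)$ is the intersection of the sets
$$\{F_\delta-d\le\rho_i\},\quad i=1,2,\qquad\text{and}\qquad\{F_\delta-d\le p+F_u\},\quad 0<u\le M.$$
We show that each of them is an interval.

If $d\ge c\delta$, then $F_\delta-d\le P_\delta V\le P_\delta\rho_i=\rho_i$ everywhere. If $d<c\delta$, then
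$$\frac{F_\delta-d}{\rho_i}=\frac{c\delta-d}{\rho_i}+\frac{P_\delta V}{\rho_i}$$
is monotone, by (1.2) and (1.4). This settles the first two sets.

For $u\ge\delta$ the set is the whole line, by (2.4). For $u<\delta$ it is $\{P_u\varphi\le0\}$, where $\varphi=F_{\delta-u}-V-(d+p)$. By the induction hypothesis, $\varphi-d'$ has type $(+,-,+)$ for every $d'\ge0$. By Proposition 1.3, $P_u\varphi$ is constant or a well, and so the set is an interval. □

**Lemma 2:** For all $r>0$ and $\delta\ge0$, the function $\Delta(r,\delta,\cdot)$ is a well.

**Proof:** First, none of these functions is constant. Otherwise it would equal $c$ by (2.3), and by (2.2) the same would hold for all larger $r$. We would then have $P_sV=P_rV>0$ for arbitrarily large $s$. But $hV$ is bounded, so $P_sV\to0$ by (1.1).

For $\delta>0$ we have $\Delta(r,\delta,\cdot)=P_r(F_\delta-V)/\delta$, and the assertion follows from Lemma 1 and Proposition 1.3. In particular $\Delta(r/2,\delta,\cdot)-d$ has type $(+,-,+)$ for $d\ge 0$. Letting $\delta\to0$ shows that $w_{r/2}-d$ has this type too. Now apply Proposition 1.3 to $w_r=P_{r/2}w_{r/2}$. □

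Lemma 2 still allows a size to be beaten by one larger size on the left and by a different larger size on the right. The next three lemmas exclude this. Assume that $\Gamma\ne\emptyset$, and let $\bar u$ be the largest batch size that is optimal at some state.

**Lemma 3:** There are smooth functions $\tau>0$ and $\xi$ on $[0,\bar u]$ with the following properties.

(i) $\inf_x\Delta(r,\delta,x)$ has the same sign as $r-\tau(\delta)$.

(ii) $\Delta=\Delta_x=0$ at $(r,\delta,x)$ if and only if $(r,x)=(\tau(\delta),\xi(\delta))$. At such a point $\Delta_r>0$ and $\Delta_\delta=-\tau'(\delta)\Delta_r$.

(iii) $\tau'(0)=-\frac12$. For $\delta>0$, $-\tau'(\delta)$ has the same sign as
$$q(\delta)=w_{\tau(\delta)+\delta}(\xi(\delta)).$$

**Proof:** By (2.3), $\mu(r,\delta)=\inf_x\Delta(r,\delta,x)$ is continuous, and it is positive for large $r$. By (2.2) and (2.3), $\mu(r,\delta)\ge0$ implies $\mu(r',\delta)>0$ for all $r'>r$.

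Choose $(\bar x,\bar u)\in\Gamma$. For $0<\delta\le\bar u$, (2.4) gives $F_\delta(\bar x)<V(\bar x)$. Hence $\mu(r,\delta)<0$ for small $r$. By (2.1) some $w_s$ then takes a negative value, so $\mu(s,0)<0$ for some $s>0$. This defines $\tau$ and proves (i).

The equivalence in (ii) follows from Lemma 2 and Proposition 1.2(i), with $\xi(\delta)$ the minimizer of $\Delta(\tau(\delta),\delta,\cdot)$. At that point (2.2) gives $\Delta_r=\frac12\Delta_{xx}>0$. The Jacobian of $(\Delta,\Delta_x)$ with respect to $(r,x)$ is therefore $\Delta_r\Delta_{xx}>0$. By the implicit function theorem, $\tau$ and $\xi$ are smooth and $\tau'=-\Delta_\delta/\Delta_r$.

Part (iii) follows from the identities $\Delta_\delta=\frac12\Delta_r$ at $\delta=0$, and $\delta\Delta_\delta=w_{r+\delta}-\Delta$ for $\delta>0$. □

In words, adding $\delta$ to a batch of size $r$ lowers the risk at some state exactly when $r<\tau(\delta)$. The following lemma is the main step.

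**Lemma 4:** $\tau'<0$ on $[0,\bar u]$. Equivalently, $\Delta_\delta>0$ wherever $\Delta=\Delta_x=0$ and $0\le\delta\le\bar u$.

**Proof:** Suppose not, and let $\delta^*>0$ be the first zero of $\tau'$. Put
$$u=\tau(\delta^*),\qquad v=u+\delta^*,\qquad z=\xi(\delta^*).$$
Then
$$\tau(\delta)>u\ \text{ for }0\le\delta<\delta^*,\qquad q(\delta)>0\ \text{ for }0<\delta<\delta^*,\qquad w_v(z)=q(\delta^*)=0.\tag{2.5}$$

*Step 1: signs at $z$.* Since $w_v(z)-w_u(z)=\delta^*\Delta_r(u,\delta^*,z)>0$, we have
$$w_u(z)<0.\tag{2.6}$$
Write $w_s'$ for the derivative of $w_s$ in $x$. From (2.5) and $\tau'(\delta^*)=0$,
$$0\ge q'(\delta^*)=\frac{\partial w_v}{\partial v}(z)+w_v'(z)\,\xi'(\delta^*).$$
If $w_v'(z)=0$, the right side would equal $\frac12w_v''(z)$, which is positive by Lemma 2. So $w_v'(z)\ne0$. Interchanging the hypotheses reflects the $x$ axis, so we may assume
$$w_v'(z)>0.\tag{2.7}$$

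In particular $w_v$ takes negative values, and hence $v<\tau(0)$. For each $s\in[u,v]$, the set $E_s=\{w_s\le0\}$ is therefore a nondegenerate compact interval. By Proposition 1.2 its endpoints are the only zeros of $w_s$ and are simple, so they depend continuously on $s$. The right endpoint of $E_v$ is $z$.

*Step 2: a continuous argument.* For $u\le r\le s\le v$ define the complex number
$$\zeta(r,s,x)=\Delta(r,s-r,x)+i\,\Delta_x(r,s-r,x),$$
and let
$$\Omega=\{(r,s,x):u\le r\le s\le v,\ x\in E_s\}\setminus\{(u,v,z)\}.$$
We claim that $\zeta$ has no zero in $\Omega$. At a zero we would have $r=\tau(\delta)$ and $x=\xi(\delta)$, where $\delta=s-r$. If $\delta=0$, this contradicts $v<\tau(0)$. If $0<\delta<\delta^*$, then $w_s(x)=q(\delta)>0$, which contradicts $x\in E_s$. If $\delta=\delta^*$, the point is the one we removed.

Map each $E_s$ affinely onto $[0,1]$. This identifies $\Omega$ with a closed triangular prism with one vertex removed, which is a convex set. Hence $\zeta$ has a continuous argument $\Theta$ on $\Omega$.

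On the face $r=s$ we have $\operatorname{Re}\zeta=w_s(x)\le0$. This face is connected, so we may normalize $\Theta$ to take values in $[\pi/2,3\pi/2]$ there. By (2.5) and (2.7),
$$\Theta(v,v,z)=\pi/2.\tag{2.8}$$
We now evaluate $\Theta(r,v,z)$, for $r$ slightly larger than $u$, along two routes.

*Step 3: the route through the face $r=u$.* For $u\le s<v$ we have $u<\tau(s-u)$, so the well $\Delta(u,s-u,\cdot)$ takes negative values. By Proposition 1.2(i),
$$\zeta(u,s,x)\notin[0,\infty)\qquad\text{for }u\le s<v\text{ and all real }x.\tag{2.9}$$
For $s=v$ and $x\ne z$, Proposition 1.2 shows that $\zeta(u,v,x)$ has positive real part, and that its imaginary part has the sign of $x-z$.

Thus $\Theta$ avoids the multiples of $2\pi$ on the face $r=u$ of $\Omega$. This face is connected and meets the face $r=s$. So $0<\Theta<2\pi$ on it, and therefore
$$3\pi/2<\Theta(u,v,y)<2\pi\qquad\text{for }y\in E_v,\ y<z.$$

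By (2.6) we can choose such a $y$, and $r_1\in(u,v)$, so that $w_t(x)<0$ for $(t,x)\in[u,r_1]\times[y,z]$. For $(r,x)$ in this rectangle, other than $(u,z)$,
$$(v-r)\operatorname{Re}\zeta(r,v,x)=F_v(x)-F_u(x)-\int_u^rw_t(x)\,dt>0.$$
The rectangle with this corner removed is connected. So $\Theta(r,v,x)$ stays in $(3\pi/2,5\pi/2)$ on it, and in particular
$$\Theta(r_1,v,z)>3\pi/2.\tag{2.10}$$

*Step 4: the route along the edge $s=v$, $x=z$.* For $u<r<v$,
$$(r-u)\,\zeta(u,r,z)+(v-r)\,\zeta(r,v,z)=(v-u)\,\zeta(u,v,z)=0.$$
Together with (2.9), this gives $\zeta(r,v,z)\notin(-\infty,0]$. So as $r$ decreases from $v$, the angle $\Theta(r,v,z)$ starts at $\pi/2$ by (2.8) and never equals $\pm\pi$. Hence $\Theta(r_1,v,z)<\pi$, which contradicts (2.10). □

We state the last lemma in a form that also serves in Section 3.

**Lemma 5:** Let $T$ and $I$ be compact intervals, and let $G(\delta,x)$ and $G_x(\delta,x)$ be continuous on $T\times I$. Assume:

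(i) each $G(\delta,\cdot)$ is a well and is positive at the endpoints of $I$;

(ii) every point where $G=G_x=0$ has a neighbourhood in which $G$ is strictly increasing in $\delta$.

Then there are no $y_1<y_2<y_3$ in $I$ and $\delta_1,\delta_3\in T$ such that
$$G(\delta_1,y_1)\le0,\qquad G(\delta_3,y_3)\le0,\qquad G(\delta,y_2)\ge0\ \text{ for all }\delta\in T.$$

**Proof:** Suppose there are. Proposition 1.2 gives $G_x(\delta_1,y_2)>0>G_x(\delta_3,y_2)$. Hence $\delta_1\neq\delta_3$, and $G_x(\delta_2,y_2)=0$ for some $\delta_2$ strictly between them. Let $\mu(\delta)=\min_{x\in I}G(\delta,x)$. Then $\mu(\delta_2)\ge0$ by Proposition 1.2(i), while $\mu(\max(\delta_1,\delta_3))\le0$.

At a zero of $\mu$ the minimizer is interior and unique, and $G=G_x=0$ there. The minimizers for nearby $\delta$ are close to it. So by (ii), $\mu$ is strictly increasing near each of its zeros. A continuous function with this property is positive to the right of any point where it is nonnegative. This is a contradiction. □

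**Proof of Theorem 1:** Condition (a) is Proposition 1.1(ii). If $\Gamma$ is empty there is nothing more to prove.

Let $y_1<y_2<y_3$ and $(y_i,u_i)\in\Gamma$. Suppose that $u_2<M$ and $u_2\le\min(u_1,u_3)$. Put
$$G(\delta,x)=\Delta(u_2,\delta,x),\qquad \delta_i=u_i-u_2,\qquad T=[0,\max(\delta_1,\delta_3)].$$
By (2.3) and Lemmas 2 and 4, the assumptions of Lemma 5 hold on a large enough interval $I$.

Since $u_2$ is optimal at $y_2$, we have $G(\delta,y_2)\ge0$ on $T$; for $\delta=0$ this uses $u_2<M$. For $i=1,3$, optimality of $u_i$ at $y_i$ gives $G(\delta_i,y_i)\le0$; if $\delta_i=0$, this is the first order condition at an interior minimum. This contradicts Lemma 5. So the family is strictly monotone, and Proposition 1.1(iii) gives the statement about Bayes procedures.

Let $A'$ and $B'$ be the least and greatest states at which $\bar u$ is optimal. The strict form of (b) with $(y_3,u_3)=(A',\bar u)$ gives strict increase on $[A,A')$. With $(y_1,u_1)=(B',\bar u)$ it gives strict decrease on $(B',B]$. With these two pairs as the outer points, it shows that every optimal size on $(A',B')$ equals $M$.

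Finally, on $[A,A')$ the intervals spanned by the optimal sizes at different states are disjoint, so only countably many of them are nondegenerate. The same holds on $(B',B]$. □

We now remove the prior from the statement. Write $\mathbf R(D)=(\alpha_1,\alpha_2,K_1,K_2)$, and compare such vectors coordinatewise.

**Theorem 2:** For every procedure $D$ there is a strictly monotone procedure $D^*$, randomizing at most in its first action, such that $\mathbf R(D^*)\le\mathbf R(D)$. Every procedure that is admissible for this ordering is strictly monotone.

**Proof:** The set of vectors $\mathbf R(D')$ is convex, because procedures can be mixed. Choose a minimal point $\mathbf R^*=(\alpha_1^*,\alpha_2^*,K_1^*,K_2^*)$ of its closure with $\mathbf R^*\le\mathbf R(D)$. Choose procedures $D_j$ with $\mathbf R(D_j)\to\mathbf R^*$. By the separating hyperplane theorem, $\mathbf R^*$ minimizes over the closure a linear form with nonnegative coefficients $(\ell_1,\ell_2,\lambda_1,\lambda_2)$, not all zero.

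*Case 1: $\ell_1\ell_2=0$ or $\lambda_1=\lambda_2=0$.* The minimum of the form is zero, as one sees from an immediate decision or from a very long fixed sample. So some coordinate of $\mathbf R^*$ vanishes.

Let $\operatorname{kl}(a,b)$ be the Kullback–Leibler divergence between Bernoulli laws with parameters $a$ and $b$. The divergence between the two laws of the whole history is twice the expected total sample size. Passing to the terminal decision can only decrease it, which gives Wald's bounds [16]:
$$\operatorname{kl}(\alpha_1,1-\alpha_2)\le2K_1/c,\qquad \operatorname{kl}(\alpha_2,1-\alpha_1)\le2K_2/c .$$
By lower semicontinuity these hold at $\mathbf R^*$. Whichever coordinate vanishes, they force $\alpha_1^*+\alpha_2^*=1$. Let $D^*$ take no observations and choose $d_2$ with probability $\alpha_1^*$. It is strictly monotone with $A=B=0$, and $\mathbf R(D^*)\le\mathbf R^*$.

*Case 2: the remaining weights.* Normalize so that $\lambda_1+\lambda_2=1$. By (1.5), the expected total regret of $D_j$ tends to zero. By Proposition 1.1(i), the first actions converge in law, along a subsequence, to a random element $a_0$ of $\mathcal U(0)$. Let $D^*$ begin with $a_0$ and then follow a fixed measurable selection of optimal actions. It is strictly monotone by Theorem 1.

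Realize all these procedures on one probability space, so that their first actions converge almost surely. Use a common $\theta$ with law $(\lambda_1,\lambda_2)$ and common independent standard normal variables $Z_n$, letting an $n$th batch of size $u$ move the state by $\theta u+\sqrt u\,Z_n$. Along a further subsequence the total regrets tend to zero almost surely.

After the first action, every state of $D^*$ has a density. By Theorem 1 the optimal action at that state is almost surely unique. Proposition 1.1(i) and induction now show that the successive states and actions of $D_j$ converge to those of $D^*$. In particular, for large $j$ they stop at the same stage with the same decision.

Each coordinate of $\mathbf R$ is the $\mathbb P$-expectation of $e^{\mp x_N}/h(x_N)$ times either the indicator of a decision or the total cost. Fatou's lemma gives $\mathbf R(D^*)\le\mathbf R^*$.

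Finally, if $D$ is admissible, then $\mathbf R(D)=\mathbf R^*=\mathbf R(D^*)$. In Case 1 it takes no observations, and in Case 2 it is a Bayes procedure. In both cases it is strictly monotone. □

## Section 3: Generalization

We turn to i.i.d. observations and integer batch sizes. Let $Y_1,Y_2,\ldots$ have density $e^{\theta y-\psi(\theta)}$ with respect to a probability measure $\nu$ with mean 0 and variance 1, where $\psi$ is finite near 0. Any one-parameter exponential family takes this form around an interior parameter value (see [11]). We call the family *smooth* if the characteristic function of $\nu$ satisfies
$$|\hat\nu(t)|=O(|t|^{-\gamma})\quad\text{as }|t|\to\infty,\text{ for some }\gamma>0 .$$
This holds, for example, when $\nu$ has a density of bounded variation.

We test $H_1:\theta=-\varepsilon$ against $H_2:\theta=\varepsilon$, with loss $L_i$ for an error under $H_i$. A batch may contain any number $k\le m$ of observations, where $m\le\infty$, and it costs $p+c\varepsilon^2k$. Separating the hypotheses takes about $\varepsilon^{-2}$ observations, so this is the scale on which the losses, the set-up costs and the sampling costs all matter.

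The state $x$ is half the logarithm of the posterior odds of $H_2$. For a given number of observations it is an increasing function of their sum.

**Theorem 3:** Let the family be smooth, and let $b>1$. There is an $\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$ and $L_1,L_2,p,c\in[1/b,b]$, then for every $m$ and every prior giving positive mass to both hypotheses, every Bayes procedure is monotone.

Convergence of the value functions would give only approximate monotonicity. The exact statement is possible because the inequalities in Lemmas 2 and 4 are strict.

**Proof:** *Step 1: the discrete problem.* Put
$$\eta=\varepsilon^2,\qquad \kappa=\frac{\psi(\varepsilon)+\psi(-\varepsilon)}2,\qquad X_i=\varepsilon Y_i-\frac{\psi(\varepsilon)-\psi(-\varepsilon)}2 .$$
An observation has densities $e^{\mp X_i-\kappa}$ under the two hypotheses, and it moves the state by $X_i$. Take $\lambda_i=\frac12$ and $\ell_i=L_i/2$ in Section 1, so that $h=\cosh$. Measure batch sizes by $u=k\eta\le m\eta$. The transition operator is
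$$P^\varepsilon_uf(x)=\frac{e^{-k\kappa}}{h(x)}\,E_\nu\,(hf)(x+X_1+\cdots+X_k).$$

The construction of Section 1, with $u$ restricted to this grid, gives functions $V^\varepsilon$ and $F^\varepsilon_u=cu+P^\varepsilon_uV^\varepsilon$ satisfying the analogues of (1.3)–(1.5). The prior determines only the initial state. A procedure using only optimal actions has finite expected cost, by the telescoping sum behind (1.5). So the Bayes procedures are again those that use only optimal actions.

Condition (a) of Definition 2.1 follows as in Proposition 1.1(ii), since $p/\rho_1$ and $p/\rho_2$ are now strictly monotone. If the theorem is false, there is therefore a sequence of problems with $\varepsilon\to0$, and optimal pairs $(y_i^\varepsilon,u_i^\varepsilon)$, such that
$$y_1^\varepsilon<y_2^\varepsilon<y_3^\varepsilon,\qquad u_2^\varepsilon<\min(u_1^\varepsilon,u_3^\varepsilon).\tag{3.1}$$

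The functions $V^\varepsilon$ are bounded by $b$, are $2b$-Lipschitz, and satisfy $hV^\varepsilon\le be^{-|x|}$. At an optimal pair $p+cu\le V^\varepsilon(x)$. So $u\le b^2$, and $x$ lies in a fixed bounded set. Under either hypothesis $X_i$ has mean and variance $O(\eta)$. Hence, with $C$ independent of $\varepsilon$,
$$|P^\varepsilon_uV^\varepsilon-V^\varepsilon|\le C\sqrt u\qquad\text{for }u\le b^2.\tag{3.2}$$
At an optimal pair the left side is at least $p$, so the optimal sizes are bounded away from zero.

Pass to a subsequence along which $L_1,L_2,p,c$ converge, $m\eta\to M\in(0,\infty]$, $V^\varepsilon\to V$ uniformly, and $(y_i^\varepsilon,u_i^\varepsilon)\to(y_i,u_i)$ with $u_i>0$. Define $F_u=cu+P_uV$ using the limiting parameters.

*Step 2: convergence of derivatives.* Let $\nabla f_u=(f_{u+\eta}-f_u)/\eta$. We claim that for $a,j\in\{0,1,2\}$,
$$\partial_x^a\nabla^jF_u^\varepsilon(x)-\partial_x^a\partial_u^jF_u(x)\to0,\tag{3.3}$$
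uniformly for bounded $x$ and for grid points $u$ in a compact subset of $(0,\infty)$.

Let $\chi(\omega)=e^{-\kappa}E_\nu e^{i\omega X_1}$. We have $\kappa=\eta/2+O(\eta^2)$ and $E_\nu X_1=O(\varepsilon^3)$. Therefore
$$\frac{\chi(\omega)-1}\eta\to-\frac{1+\omega^2}2,\qquad \frac{|\chi(\omega)-1|}\eta\le C(1+\omega^2).$$

There is a $\sigma>0$ such that $|\hat\nu(t)|\le(1+t^2)^{-\sigma}$ for all $t$. Near zero this follows from the unit variance, and near infinity from smoothness. In between it follows from $|\hat\nu(t)|<1$ for $t\ne0$, which holds because $\nu$ is not a lattice law. When $k\sigma\ge4$, Bernoulli's inequality gives
$$|\chi(\omega)|^k\le(1+\eta\omega^2)^{-k\sigma}\le(1+\sigma u\omega^2/4)^{-4},\qquad u=k\eta .$$

Let $g_\varepsilon(\omega)=\int e^{-i\omega y}(hV^\varepsilon)(y)\,dy$. These functions are uniformly bounded and converge to the Fourier transform of $hV$. Fourier inversion gives
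$$\partial_x^a\nabla^j(hP_u^\varepsilon V^\varepsilon)(x)=\frac1{2\pi}\int(i\omega)^a\Big(\frac{\chi(\omega)-1}\eta\Big)^j\chi(\omega)^k\,g_\varepsilon(\omega)\,e^{i\omega x}\,d\omega .$$
For $u$ bounded away from zero, the integrand is bounded by a constant times $(1+\omega^2)^{-1}$. Along any convergent sequence of points $(u,x)$, dominated convergence shows that the integral tends to $\partial_x^a\partial_u^j(hP_uV)$ at the limit point. Dividing by $h$ proves (3.3).

By (3.2) and (3.3) we may pass to the limit in the discrete form of (1.3). So $V$ satisfies (1.3) and (1.4), and the results of Section 2 apply to it. Moreover $(y_i,u_i)\in\Gamma$, and hence $u_i\le\bar u$.

*Step 3: application of Lemma 5.* Put $\delta_i^\varepsilon=u_i^\varepsilon-u_2^\varepsilon$ and $T^\varepsilon=[\eta,\max(\delta_1^\varepsilon,\delta_3^\varepsilon)]$. At the grid points of $T^\varepsilon$ define
$$G^\varepsilon(n\eta,\cdot)=\frac{F^\varepsilon_{u_2^\varepsilon+n\eta}-F^\varepsilon_{u_2^\varepsilon}}{n\eta}=\frac1n\sum_{l=0}^{n-1}\nabla F^\varepsilon_{u_2^\varepsilon+l\eta},$$
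and interpolate linearly in $\delta$. The slope between $n\eta$ and $(n+1)\eta$ is
$$\sum_{l=0}^{n-1}\frac{l+1}{n(n+1)}\,\nabla^2F^\varepsilon_{u_2^\varepsilon+l\eta}.$$
The weights in this sum add up to $\frac12$. Its continuous counterpart is
$$\Delta_\delta(r,\delta,x)=\int_0^1t\,(\partial_u^2F)_{r+t\delta}(x)\,dt .$$

Suppose that $\delta^\varepsilon\in T^\varepsilon$ and $(\delta^\varepsilon,x^\varepsilon)\to(\delta,x)$, so that $0\le\delta\le\bar u$. By (3.3), the values at $(\delta^\varepsilon,x^\varepsilon)$ of $G^\varepsilon$, $G^\varepsilon_x$, $G^\varepsilon_{xx}$ and the one-sided derivatives $G^\varepsilon_\delta$ converge to $\Delta$, $\Delta_x$, $\Delta_{xx}$ and $\Delta_\delta$ at $(u_2,\delta,x)$. Indeed, for $\delta>0$ the sums above are Riemann sums, and for $\delta=0$ all the terms being averaged have the same limit.

Choose a compact interval $I$ containing all the $y_i^\varepsilon$, such that $\Delta(u_2,\delta,\cdot)$ is positive at its endpoints for $0\le\delta\le\bar u$. For small $\varepsilon$, $G^\varepsilon$ is then positive at these endpoints too. In addition, the following hold on $T^\varepsilon\times I$ for small $\varepsilon$.

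* Each $G^\varepsilon(\delta,\cdot)$ is a well. Otherwise a subsequence would produce a point with $\Delta\ge0$, $\Delta_x=0$ and $\Delta_{xx}\le0$, contrary to Lemma 2.
* Wherever $G^\varepsilon=G^\varepsilon_x=0$, the one-sided derivatives in $\delta$ are positive. Otherwise a subsequence would produce a point with $\Delta=\Delta_x=0$ and $\Delta_\delta\le0$, contrary to Lemma 4.

Thus $G^\varepsilon$ satisfies the assumptions of Lemma 5; if $T^\varepsilon$ is a single point, assumption (ii) is vacuous.

But the optimality of the pairs in (3.1) gives $G^\varepsilon(\delta_i^\varepsilon,y_i^\varepsilon)\le0$ for $i=1,3$. It also gives $G^\varepsilon(\delta,y_2^\varepsilon)\ge0$ at the grid points, and hence on all of $T^\varepsilon$. This contradicts Lemma 5. □

**Example 1:** Let the observations be normal with known variance, and let the two means be $2\varepsilon$ standard deviations apart. When $L_1\ne L_2$, the problem has no centre of symmetry, so the reflection argument used for the examples in [7] is not available. Theorem 3 gives monotonicity for small $\varepsilon$. If the batch size may be any positive real number, Theorem 1 gives it for every $\varepsilon$ and all costs.

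**Example 2:** Let the observations be gamma with known shape $a>0$ and unknown scale. This includes exponential lifetimes and tests for a normal variance with known mean. After standardization $|\hat\nu(t)|=(1+t^2/a)^{-a/2}$, so Theorem 3 applies. Here the problem is asymmetric even when the losses are equal.
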